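# Near-Bayesian Exploration with a Polylogarithmic Number of Mistakes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient approximations of Bayesian Reinforcement Learning (RL) are judged by their number of mistakes: the time steps at which they are more than $\epsilon$ worse than the Bayes-optimal policy. For independent Dirichlet priors, the known bounds for BEB, BOLT and POT all grow like $1/\epsilon^2$. We give a polynomial-time algorithm whose dependence on $1/\epsilon$ is polylogarithmic at any fixed confidence level, for every such prior. When all Dirichlet parameters are at least 1, as for the uniform prior, the expected number of mistakes is polynomial in the numbers of states and actions, the horizon, the prior counts and $\ln(1/\epsilon)$. The algorithm also has a worst-case bound linear in $1/\epsilon$. It acts greedily in the posterior mean model, and explores only when it cannot certify that being greedy is nearly Bayes-optimal. We also show that the expected bound is specific to the Bayesian benchmark: against the true optimal policy, every agent makes $\Omega(1/\epsilon)$ expected mistakes under a uniform prior.

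## Categories and Subject Descriptors

I.2.6 [Artificial Intelligence]: Learning

## General Terms

Algorithms, Theory

## Keywords

Bayesian Reinforcement Learning, Sample Complexity, Dirichlet Priors, Greedy Policies

## 1. INTRODUCTION

A prior over environments turns the choice between exploring and exploiting into a planning problem over beliefs [1]. The number of beliefs grows exponentially, so practical agents plan in a single Markov Decision Process (MDP) built from the current posterior. Kolter and Ng [2] proposed to assess such an agent by counting the steps at which its Bayesian value is more than $\epsilon$ below the optimum.

Their algorithm BEB, and the later BOLT [3], obtain polynomial bounds through optimism. Kawaguchi and Araya-López [4] reduced the amount of optimism in their algorithm POT and stated a smaller bound against a weakened benchmark. All three bounds are quadratic in $1/\epsilon$. Their analyses treat a state-action pair as a source of mistakes until it has been tried on the order of $1/\epsilon$ times.

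However, uncertainty about a pair matters to a discounting agent only if observations in the near future could change its decisions. After $n$ observations, the posterior mean is about $1/\sqrt n$ from the truth, but it moves by only about $1/n$ per step. Two actions whose values differ by $\Delta$ can therefore be confused for about $1/\Delta^2$ steps, yet their estimates are about to cross at only about $1/\Delta$ of those steps. If $\Delta$ has a bounded density, the mean of $\min(1/\Delta,1/\epsilon)$ is logarithmic in $1/\epsilon$.

In this paper, we turn this observation into an algorithm and a proof for MDPs with independent Dirichlet priors. The result, Theorem 1, replaces $1/\epsilon^2$ by a power of $\ln(1/\epsilon)$. It uses the full Bayes-optimal benchmark and a posterior that is never frozen. The price is a large polynomial in the other parameters, which we do not optimize. A fallback mode ensures that the algorithm also improves the earlier worst-case bounds when that polynomial dominates. We first review the setting, then present the algorithm and its analysis, and finally separate the Bayesian benchmark from the PAC-MDP one.

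## 2. BACKGROUND

We consider an MDP with $S\ge3$ states, $A\ge2$ actions, known rewards $R(s,a)\in[0,1]$ and discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$ and let $\epsilon\in(0,1]$.

State-action pairs are denoted by $x,y$. A transition kernel $M$ has one probability row $M_x$ for each pair, and $\|M'-M\|=\max_x\|M'_x-M_x\|_1$. A stationary deterministic policy $\pi$ has value
$$V^\pi_M=(I-\gamma M^\pi)^{-1}R^\pi,$$
where $M^\pi$ and $R^\pi$ collect the rows and rewards it uses. The optimal value is $V^*_M$. We write $\mathbf 1_s$ for a unit row vector and $\mathrm{sp}(V)=\max V-\min V$.

### 2.1 Bayesian Reinforcement Learning

The true kernel $P$ has independent rows $P_x\sim\mathrm{Dir}(\alpha(x,\cdot))$ with positive parameters. This is the Flat-Dirichlet-Multinomial (FDM) prior used in [2, 3, 4]. Observing a transition adds one to the corresponding parameter. For a belief $b$, let $n_x$ be the sum of the parameters of row $x$, let $n_{\min}=\min_xn_x$, and let $\hat P$ be the mean kernel. A subscript $t$ refers to time $t$. The Bayes-optimal value satisfies
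$$V^*(b,s)=\max_a\Big\{R(s,a)+\gamma\sum_{s'}\hat P_{s,a}(s')V^*(b',s')\Big\},$$
where $b'$ is the updated belief.

Let $V^{\mathcal A}_t$ be the posterior expectation of the discounted reward that agent $\mathcal A$ collects from time $t$ on. Its number of *mistakes* is
$$N=\#\{t\ge0:\ V^{\mathcal A}_t<V^*(b_t,s_t)-\epsilon\}.$$
Unless we condition on $P$, probabilities include the draw of $P$ from the prior. The prior enters our bounds through
$$\kappa=\min\Big\{1,\min_{x,s'}\alpha(x,s')\Big\},\qquad \bar\alpha=\max\Big\{1,\max_x\sum_{s'}\alpha(x,s')\Big\}.$$

### 2.2 Myopic Approach with Optimism

The simplest myopic agent, EXPLOIT [5], follows an optimal policy of $\hat P$. BEB adds a reward bonus proportional to $1/n_x$, and BOLT adds artificial observations of a favorable successor. Their discounted bounds are $\tilde O(SAH^6/\epsilon^2)$ and $\tilde O(SAH^4/\epsilon^2)$, respectively [3].

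POT uses a data-dependent number $\theta\le\tilde O(H)$ of artificial observations. Theorem 1 of [4] states the bound $\tilde O(SA\theta^2H^2/\epsilon^2)$. It assumes that belief updates eventually stop, and its benchmark is a planner that ignores improbable belief changes.

Later work replaced the benchmark by one based on reachable models [6], or approximated Bayesian planning by covering the belief space [7]. PAC-MDP analyses instead compare the agent with $V_P^*$. There the minimax leading term is $\tilde\Theta(SAH^3/\epsilon^2)$ [8, 9]. We know of no earlier polynomial-time algorithm with a near-Bayesian bound polylogarithmic in $1/\epsilon$.

Several of our tools have earlier sources. Averaging gap-dependent bounds over a prior is familiar from bandits [10, 11]. Our bound on the probability of small gaps adapts the isolation argument of [12, 13]. Our count of near-ties is a discrete form of Tanaka's local-time formula. The fallback mode uses the fictitious rewarding state of Szita and Lőrincz [14], and its analysis uses a total-variance argument in the spirit of [8].

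## 3. ALGORITHM: CERTIFIED GREEDY PLANNING

Certified Greedy Planning (CGP) tests whether the next few observations could overturn the greedy policy. A pair $x=(s,a)$ is *off* $\pi$ if $a\ne\pi(s)$. Its gap is
$$g^\pi_x(M)=V^\pi_M(s)-R(x)-\gamma M_xV^\pi_M .$$
The policy $\pi$ is optimal for $M$ exactly when all these gaps are nonnegative. The sensitivity of the gap to row $y$ is
$$c^\pi_{x,y}(M)=\begin{cases}\big[(\mathbf 1_s-\gamma M_x)(I-\gamma M^\pi)^{-1}\big](z)&\text{if }y=(z,\pi(z)),\\-1&\text{if }y=x,\\0&\text{otherwise,}\end{cases}$$
and its *radius* at belief $b$ is
$$\sigma^\pi_x(b)=\sum_y\frac{|c^\pi_{x,y}(\hat P)|}{n_y}+\frac1{n_{\min}^2}.$$

Let $r(s)=\max_aR(s,a)$ and $\rho=\mathrm{sp}(r)$. Set
$$\ell=\ln\frac{8SAH}{\epsilon},\quad L=\lceil H\ell\rceil,\quad K=240S^4H^8L,\quad \eta=\frac{20L}H,\quad J_{\max}=\Big\lceil\frac{SAH}\epsilon\Big\rceil .$$

**Greedy mode.** The agent starts in this mode and works in blocks of $L$ steps. In each block it does the following.

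1. Compute an optimal policy $\pi$ of $\hat P$. Keep the previous block's policy if it is still optimal.
2. Test whether
$$g^\pi_x(\hat P)\ge K\rho\,\sigma^\pi_x(b)\quad\text{for all }x\text{ off }\pi.\tag{1}$$
3. Follow $\pi$ throughout the block, with one exception. If the *previous* block's test failed, choose the first three actions uniformly at random. We call these three steps the *probe* of that failure.
4. If $J_{\max}$ tests have now failed, enter the optimistic mode permanently.

**Optimistic mode.** Add an absorbing state $\top$ with reward 2 per step, and put
$$\tilde P_x=\frac{n_x\hat P_x+\eta\mathbf 1_\top}{n_x+\eta}.$$
At every step, take an optimal action of this MDP. Its optimal value is denoted by $\tilde V(b,s)$.

The belief is updated after every transition in both modes. Probes are delayed by one block so that two consecutive passed tests fix the agent's policy for the next $2L$ steps.

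### 3.1 Theoretical Properties of the Algorithm

A step requires at most one solution of an MDP with $S+1$ states, one matrix inversion, and the evaluation of (1). For rational inputs, its cost is polynomial in the input length, $\ln(1/\epsilon)$ and the bit length of the counts.

Let $J\le J_{\max}$ be the number of failed tests. We first charge the mistakes of the greedy mode to $J$. We then bound $J$ for a fixed $P$, average over the prior, and account for the optimistic mode. Put
$$\Lambda=SAH\bar\alpha\,\ell/\kappa .$$
We write $U\lesssim U'$ if $U\le\Lambda^CU'$ for an absolute constant $C$. In particular, $L$, $K$, $\ln J_{\max}$ and $1/n_{\min}$ are all $\lesssim1$.

#### 3.1.1 A Certificate for Greedy Behavior

Call a policy *admissible* if it is optimal for some kernel. In the next two lemmas, $\pi$ is admissible and $x$ is off $\pi$. We drop these indices from $g$, $c$ and $\sigma$.

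**Lemma 1** (Perturbation). *For all kernels $M,M'$:*

*(a) $\rho/2\le\mathrm{sp}(V^*_M)\le H\rho$. Each optimal gap $V_M^*(s)-R(s,a)-\gamma M_{s,a}V^*_M$ is $3H^2\rho$-Lipschitz in $M$.*

*(b) $g(M')-g(M)=\gamma\sum_yc_y(M)(M'_y-M_y)V^\pi_{M'}$.*

*(c) $\sum_y|c_y(M)|\le3H$ and $\sum_y|c_y(M')-c_y(M)|\le3H^2\|M'-M\|$.*

*(d) $|\xi V^\pi_M|\le H^2\rho\|\xi\|_1$ for each row $\xi$ with sum zero, and $\|V^\pi_{M'}-V^\pi_M\|_\infty\le H^3\rho\|M'-M\|$. On the set of kernels, the fourth derivative of $g$ has norm at most $72H^6\rho$.*

*Proof.* We have $r(s)+\gamma\min V^*_M\le V^*_M(s)\le r(s)+\gamma\max V_M^*$, which gives both span bounds. Contraction then gives $\|V^*_{M'}-V^*_M\|_\infty\le H^2\rho\|M'-M\|$, and (a) follows.

The matrix $G=(I-\gamma M^\pi)^{-1}$ is nonnegative with row sums $H$, and
$$G'-G=\gamma G(M'^\pi-M^\pi)G'.$$
Substitution gives (b) and (c).

If $\pi$ is optimal for $M_0$, then $R^\pi=V^*_{M_0}-\gamma M_0^\pi V^*_{M_0}$ has span at most $2H\rho$. Shifting all rewards by a constant changes nothing in (d). We may therefore assume $\|R^\pi\|_\infty\le H\rho$. The $k$-th derivative of $V^\pi_M=GR^\pi$ then has norm at most $k!H^{k+2}\rho$ for $k\ge0$. By the product rule, that of $g$ has norm at most $3k!H^{k+2}\rho$ for $k\ge1$. □

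**Lemma 2.** *For every belief $b$, $\ |E_b\,g(P)-g(\hat P)|\le18S^4H^6\rho\,\sigma(b)$.*

*Proof.* The vectors $\xi_y=P_y-\hat P_y$ are independent and centered. The Dirichlet variance formula gives $E\|\xi_y\|_1^2\le S/n_y$.

Order the $S+1$ rows on which $g$ depends. Let $T_y$ be the operator that averages a function over row $y$ under $b$, and put $D_y=T_y-I$. Telescoping twice gives
$$\prod_yT_y-I=\sum_yD_y+\sum_{y'<y}D_yD_{y'}\prod_{y''<y'}T_{y''}.$$
Apply this to $g$ and evaluate at $\hat P$. By Lemma 1(b,d) and $E\xi_y=0$,
$$|D_yg(\hat P)|=\gamma|c_y(\hat P)|\,\big|E\,\xi_y(V^\pi_{\hat P+\xi_y}-V^\pi_{\hat P})\big|\le SH^3\rho\,|c_y(\hat P)|/n_y .$$
For a mixed term, apply Taylor's formula with integral remainder in each of the two rows. The linear terms have mean zero, so the term is at most $\frac14\cdot72H^6\rho S^2/(n_yn_{y'})$ in absolute value. There are at most $S^2$ mixed terms. □

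**Lemma 3** (Certificate). *On every trajectory, CGP makes at most $2LJ$ mistakes in the greedy mode.*

*Proof.* Suppose $\pi$ passes the test at $b$. Let $b'$ arise from $b$ through at most $2L$ observations. Then $\|\hat P'_y-\hat P_y\|_1\le4L/n_y$. For each $x$ off $\pi$, Lemma 1 gives
$$|g(\hat P')-g(\hat P)|\le4H^2L\rho\,\sigma(b),\qquad\sum_y|c_y(\hat P')-c_y(\hat P)|\le\frac{12H^2L}{n_{\min}}.\tag{2}$$
Hence $\sigma(b')\le13H^2L\sigma(b)$. By (1), (2) and Lemma 2, both $g(\hat P')$ and $E_{b'}g(P)$ are nonnegative.

The first of these inequalities shows that $\pi$ is kept in the next block. For the second, put $V^\pi(b',s)=E_{b'}V^\pi_P(s)$. Let $(b'',s')$ be the successor of $(b',s)$ under $x=(s,a)$. The tower property gives
$$V^\pi(b',s)-R(x)-\gamma E\,V^\pi(b'',s')=E_{b'}\,g^\pi_x(P)\ge0,$$
and the left side is zero if $a=\pi(s)$. For any time $t$ in the block, iterate this along $L$ steps of a Bayes-optimal policy. The result is $V^\pi(b_t,s_t)\ge V^*(b_t,s_t)-\gamma^LH$.

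Suppose also that the previous test passed, or that this is the first block. Then the agent surely follows $\pi$ during steps $t,\dots,t+L-1$. Thus
$$V_t^{\mathcal A}\ge V^*(b_t,s_t)-2\gamma^LH\ge V^*(b_t,s_t)-\epsilon.$$
Each failure therefore spoils at most two blocks. □

If $\rho=0$, no test fails and $N=0$. From now on assume $\rho>0$.

#### 3.1.2 The Number of Near-Ties

Fix an optimal policy $\pi^*$ of $P$. Let $\Delta_1\le\Delta_2$ be the two smallest of the numbers $\min\{1,g^{\pi^*}_x(P)/\rho\}$ over $x$ off $\pi^*$. Let $x_1$ attain $\Delta_1$, and let $x_0$ be the pair that $\pi^*$ uses at the same state. Let $\pi'$ be $\pi^*$ with $x_0$ replaced by $x_1$. Finally, let $q_1\le q_2\le\cdots$ be the entries of $P$ in increasing order.

The essential feature of the next bound is that $\Delta_1$ appears only to the first power.

**Lemma 4.** *For every fixed $P$ with $q_1,\Delta_1>0$,*
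$$E[J\mid P]\lesssim X:=\frac1{q_4^2}\Big(\frac1{\Delta_2^2}+\frac1{q_1\Delta_1}\Big).$$

*Proof.* All probabilities are conditional on $P$. Let $Z$ be a sufficiently large constant power of $\Lambda$, to be fixed in Step 3. If $\Delta_1\le Z\epsilon$, then $J\le J_{\max}\lesssim1/\Delta_1$. So assume $\epsilon<\Delta_1/Z$, and put
$$n^*=Z^2(\Delta_2^{-2}+\Delta_1^{-1}).$$

*Step 1: concentration.* By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\epsilon$. For all $y,z,m$, the number of transitions to $z$ among the first $m$ samples of $y$ is within $\sqrt{(m/2)\ln(4S^2Am^2/\epsilon)}$ of $mP_y(z)$.

Let $T$ be the first time the observed data violate this. Failures at times $t\ge T$ contribute at most $\epsilon J_{\max}\lesssim1$ in expectation. Up to time $T+2L$, the deviations exceed the stated bound by at most $2L+1$. Hence
$$\|\hat P_{t,y}-P_y\|_1\lesssim e(n_{t,y})\quad(t\le T+2L),\qquad e(n):=n^{-1/2}+\epsilon n^{-1/4}.\tag{3}$$
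Here we used $\sqrt{\ln(n+2)/n}\lesssim e(n)$, which follows by treating $n\le\epsilon^{-8}$ and $n>\epsilon^{-8}$ separately.

*Step 2: early failures.* A probe plays any prescribed pair with conditional probability at least $p=q_4^2/A^3$. To see this, call $(s,z)$ weak if $P_{s,a}(z)<q_4$ for all $a$. At most three entries are below $q_4$, and $A\ge2$, so at most one $(s,z)$ is weak. As $S\ge3$, every state can be reached from any other by at most two moves that are not weak. Each such move has probability at least $q_4/A$, and the prescribed action then has probability $1/A$.

Fix $y$ and consider the failures at which $n_y<n^*$. At most $n^*+2$ of their probes play $y$, because a probe ends before the second test after its failure. Every failure but the $J_{\max}$-th has a probe. Summing over $y$, the expected number of failures with $n_{\min}<n^*$ is $\lesssim n^*/p\lesssim X$.

*Step 3: late failures concern one comparison.* Call a failure *late* if $t<T$ and $n_{t,\min}\ge n^*$. In this step, implied constants do not depend on $Z$.

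At a late failure, $\|\hat P_t-P\|\lesssim\Delta_2/Z$, and every radius is $\lesssim\Delta_2/Z$. Take $Z$ large and consider a pair off $\pi^*$ other than $x_1$. By Lemma 1(a), its optimal gap in $\hat P_t$ is at least $\rho\Delta_2/2$. So it is not used by the greedy policy, and it satisfies (1). The violated inequality must therefore have
$$(\pi,x)=(\pi^*,x_1)\quad\text{or}\quad(\pi,x)=(\pi',x_0).$$
In both cases $|g^\pi_x(P)|\ge\rho\Delta_1/H$. For the second case, note that at the state of $x_0$ the difference $V_P^{\pi^*}-V_P^{\pi'}$ is at least $\rho\Delta_1$ and at most $H|g^{\pi'}_{x_0}(P)|$.

Fix one of the two choices of $(\pi,x)$, and count only the late failures at which it is violated. We may assume that $\pi$ is admissible, since otherwise there are none. For all $t$, whichever policy is then in use, define
$$g_t=g^\pi_x(\hat P_t)/\rho,\quad V_t=V^\pi_{\hat P_t}/\rho,\quad c_{t,y}=c^\pi_{x,y}(\hat P_t),\quad\sigma_t=\sigma_x^\pi(b_t).$$
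The Cauchy–Schwarz inequality and Lemma 1(c) give
$$\sum_y|c_{t,y}|\,e(n_{t,y})\lesssim\sqrt{\sigma_t}+\epsilon.\tag{4}$$
At a counted failure, $0\le g_t<K\sigma_t\lesssim\sqrt{\sigma_t}$. Lemma 1(b) with $M=\hat P_t$ and $M'=P$, together with (3) and (4), gives $\Delta_1\lesssim\sqrt{\sigma_t}+\epsilon$. Since $\epsilon<\Delta_1/Z$, for large $Z$ we obtain
$$\Delta_1\lesssim\sqrt{\sigma_t}.\tag{5}$$
As $n_{t,\min}\ge Z^2/\Delta_1$, we can now fix $Z$ so that every counted failure satisfies
$$\sigma_t\ge\epsilon^2,\qquad n_{t,\min}^{-2}\le\frac{\sigma_t}{72SH^2L},\qquad n_{t,\min}\ge64H^3L.\tag{6}$$

*Step 4: a probe can move the gap by a fraction of its radius.* Suppose $y$ is played at any time $k$ and leads to $z$. Lemma 1(b,d) gives
$$g_{k+1}-g_k=\frac{\gamma c_{k,y}}{n_{k,y}+1}\Big(V_k(z)-\hat P_{k,y}V_k+\omega\Big),\qquad|\omega|\le\frac{4H^3}{n_{k,y}+1}.\tag{7}$$

Consider a counted failure at time $t$. By (6), one of the $S+1$ relevant rows, say $y$, has $|c_{t,y}|/n_{t,y}\ge\sigma_t/(3S)$. Also $\mathrm{sp}(V_t)\ge1/2$, since $\pi$ is optimal for $\hat P_t$. By (2), (6) and Lemma 1(d), every continuation satisfies, for $t\le k\le t+2L$,
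$$|g_k|\le2K\sigma_t,\qquad\frac{|c_{k,y}|}{n_{k,y}+1}\ge\frac{\sigma_t}{12S},\qquad\mathrm{sp}(V_k)\ge\frac14.\tag{8}$$
At such times $|\omega|\le1/16$, and some $z$ has $|V_k(z)-\hat P_{k,y}V_k|\ge1/8$. Thus, with conditional probability at least $pq_1$, the probe contains a step with
$$|g_{k+1}-g_k|\ge\sigma_t/(384S).\tag{9}$$

*Step 5: such steps are few.* Fix a power of two $\nu$, and consider the counted failures with $\sigma_t\in(\nu/2,\nu]$. Let $\tau$ be the time of the first one. Sums starting at $\tau$ are empty if there is none. For $\tau\le k\le T+2L$, (3) gives $\|\hat P_{k,y}-\hat P_{\tau,y}\|_1\lesssim e(n_{\tau,y})$. Lemma 1, (4) and (6) then yield
$$|g_k|\lesssim\sqrt\nu,\qquad|c_{k,y}|\lesssim|c_{\tau,y}|+e(n_{\tau,\min}).\tag{10}$$

Let $E_k$ condition on the history and on the pair $y$ played at time $k$. By (3) and (7),
$$|E_k(g_{k+1}-g_k)|\lesssim|c_{k,y}|\,\frac{e(n_{k,y})}{n_{k,y}+1}.$$
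Moreover, $\sum_{i\ge0}e(n+i)/(n+i+1)\le5e(n)$. On every trajectory, therefore,
$$\sum_{\tau\le k<T+2L}|E_k(g_{k+1}-g_k)|\lesssim\sum_y\big(|c_{\tau,y}|+e(n_{\tau,\min})\big)e(n_{\tau,y})\lesssim\sqrt\nu.\tag{11}$$
The last step uses (4), $1/n_{\tau,\min}\le\sqrt\nu$ and $\epsilon\le\sqrt\nu$.

Put $h=2K\nu$. Define $\psi(v)=v^2/(2h)$ for $|v|\le h$, and $\psi(v)=|v|-h/2$ otherwise. This function is convex, with $0\le\psi(v)\le|v|$ and $|\psi'|\le1$. Hence
$$B_k=\psi(g_{k+1})-\psi(g_k)-\psi'(g_k)(g_{k+1}-g_k)\ge0 .$$
Sum up to a finite time and take expectations. The first two terms telescope and are controlled by (10), and the third is controlled by (11). Monotone convergence gives
$$E\sum_{\tau\le k<T+2L}B_k\lesssim\sqrt\nu .$$

By (8), a probe step satisfying (9) has $B_k=(g_{k+1}-g_k)^2/(2h)\gtrsim\nu$. The probes in question are disjoint and lie in the range of summation. So the expected number of failures at this scale is
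$$\lesssim1+\frac{\sqrt\nu}{pq_1\nu}\lesssim\frac1{q_4^2q_1\Delta_1},$$
where (5) applies to every scale that can occur. Since $\epsilon^2\le\sigma_t\lesssim1$, the number of such scales is $\lesssim1$. □

#### 3.1.3 Averaging over the Prior

The factors of $X$ are dependent, so we need their joint tails.

**Lemma 5.** *Let $Q$ be a Dirichlet vector whose parameters are at least $\kappa$ and sum to at most $\bar\alpha$. Let $u_z\in(0,1]$, with at most four of them below 1. Then*
$$\Pr(Q\le u)\lesssim\prod_zu_z^\kappa.\tag{12}$$
*For every nonconstant vector $V$, real $\mu$ and $d>0$,*
$$\Pr\big(|QV-\mu|\le d\,\mathrm{sp}(V),\ Q\le u\big)\lesssim\Big(\frac{d\prod_zu_z}{\min_zu_z}\Big)^\kappa.\tag{13}$$

*Proof.* Write $Q(z)=G_z/G$, where the $G_z$ are independent Gamma variables and their sum $G$ is independent of $Q$. We have $\Pr(G\le2\bar\alpha)\ge1/2$. Integrating the Gamma density gives $\Pr(G_z\le v)\le2v^\kappa$. Thus
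$$\tfrac12\Pr(Q\le u)\le\prod_{z:u_z<1}\Pr(G_z\le2\bar\alpha u_z),$$
which proves (12).

Let $f$ be the Beta density of one coordinate of $Q$. For $v\le1/2$, its explicit form shows that $f\ge f(v)/4$ on $[v-v/(2\bar\alpha),v]$. So (12) gives $f(v)\lesssim v^{\kappa-1}$. Symmetrically, $f(v)\lesssim(1-v)^{\kappa-1}$ for $v\ge1/2$. An interval of length $d$ therefore has probability $\lesssim d^\kappa$.

For (13) we may assume $d\le1/4$, since otherwise (12) suffices. After a change of sign if necessary, $\mu$ is at most the midpoint of the range of $V$. Let $z_0$ maximize $V$, and write $Q=B\mathbf 1_{z_0}+(1-B)Q'$. Here $Q'$ is Dirichlet on the other states and independent of $B$. Put $Y=\max V-Q'V\in[0,\mathrm{sp}(V)]$. On the event in (13),
$$(1-B)Y=\max V-QV\ge\mathrm{sp}(V)/4.$$
Hence $1-B\ge1/4$, so $Q'(z)\le4u_z$ for $z\ne z_0$. Also $Y\ge\mathrm{sp}(V)/4$, so given $Q'$ the variable $B$ is confined to an interval of length at most $8d$. Apply the interval bound to $B$ and (12) to $Q'$. □

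**Lemma 6.** *For $1\le j\le J_{\max}$, $\ E\min(J,j)\lesssim j^{1-\kappa}$.*

*Proof.* We first show that for $d,u,w\in(0,1]$,
$$\Pr(\Delta_2\le d,\ q_4\le w)\lesssim(d^2w^2)^\kappa,\tag{14}$$
$$\Pr(\Delta_1\le d,\ q_1\le u,\ q_4\le w)\lesssim(duw^2)^\kappa.\tag{15}$$
Union bounds over the positions of four entries and at most two pairs cost a factor $\lesssim1$. If $d>1/(4H)$, both claims follow from (12). So let $d\le1/(4H)$.

On the event in (14), two pairs $x,y$ off $\pi^*$ have gaps at most $d\rho$. Let $V^\circ$ be the optimal value of the MDP with these pairs deleted. It depends only on the other rows, and on the event it equals $V^*_P$. By Lemma 1(a), $V^\circ$ is then nonconstant, and each of $P_xV^\circ$ and $P_yV^\circ$ is within $4d\,\mathrm{sp}(V^\circ)$ of a number determined by the other rows.

Condition on the other rows and apply (13) to the independent rows $x$ and $y$. Then apply (12) to the other rows. We gain $d^{2\kappa}$ and lose at most two of the four factors $w^\kappa$. This proves (14).

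On the event in (15), one of $x_0,x_1$ has a row that does not contain the smallest entry. Call it $x=(s,a)$, and let $V^\circ$ be the optimal value with $x$ deleted. One of $\pi^*,\pi'$ remains available, so $0\le V_P^*-V^\circ\le Hd\rho$. Consequently,
$$\mathrm{sp}(V^\circ)\ge\rho/4,\qquad|R(x)+\gamma P_xV^\circ-V^\circ(s)|\le2Hd\rho .$$
Apply (13) to row $x$ with $16Hd$ in place of $d$, and (12) to the other rows. We keep the factor $u^\kappa$ and lose at most one of the three factors $w^\kappa$. This proves (15). In particular, $X$ is almost surely finite.

Now let $1\le v\le J_{\max}$, and suppose $\Delta_1q_1q_4^2\le1/v$. Round $\Delta_1,q_1,q_4$ up to points $d,u,w$ of the grid $\{2^{-i}:0\le i\le\lceil\log_2v\rceil\}$. Then $duw^2\le16/v$. There are $\lesssim1$ grid triples, so (15) bounds the probability of this event by $\lesssim v^{-\kappa}$. The same argument with (14) handles $\Delta_2^2q_4^2$.

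Thus $\Pr(X\ge2v)\lesssim v^{-\kappa}$, and integration gives
$$E\min(X,j)\lesssim j^{1-\kappa}(1+\ln j)\lesssim j^{1-\kappa}.$$
Finally, $E[\min(J,j)\mid P]\lesssim\min(X,j)$ by Lemma 4. □

#### 3.1.4 Sample Complexity

It remains to analyze the optimistic mode. We use the following form of Freedman's inequality [15]. If $\zeta_k$ are martingale differences with $|\zeta_k|\le1/\lambda$, then with probability at least $1-e^{-\ell}$,
$$\sum_{k<m}\zeta_k\le\lambda\sum_{k<m}E_k\zeta_k^2+\ell/\lambda\quad\text{for all }m.\tag{16}$$
In this section, $E_k$ is the Bayesian expectation given the history and the current action, and $x_k$ is the pair played at time $k$.

**Lemma 7** (Optimism). *For all $b$ and $s$, $\ V^*(b,s)\le\tilde V(b,s)+\epsilon/2$.*

*Proof.* Let $W=\min\{\tilde V(b,\cdot),H\}$ on the real states. Since $\top$ has value $2H$,
$$\tilde P_x\tilde V\ge\hat P_xW+\frac{\eta(2H-\hat P_xW)}{n_x+\eta}.$$
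Treating $n_x\le\eta$ and $n_x>\eta$ separately, we get for every $x=(s,a)$
$$W(s)\ge R(x)+\gamma\min\{H,\ \hat P_xW+10L/n_x\}.\tag{17}$$

Run a Bayes-optimal policy from $(b,s)$, counting time from 0. Put $D_{k,x}=n_{0,x}(\hat P_{k,x}-\hat P_{0,x})W$. Let $\tau$ be the first $k$ such that $k=L$ or some $D_{k,x}>10L$. For $k<\tau$, (17) gives $W(s_k)\ge R(x_k)+\gamma E_kW(s_{k+1})$. Therefore
$$V^*(b,s)\le W(s)+H\big(\gamma^L+\Pr(\tau<L)\big).\tag{18}$$

Let $U_k=H-W(s_k)$, and let $v_k$ be the conditional variance of $U_{k+1}$. For $k<\tau$ we have $E_kU_{k+1}\ge U_k-1$, and so
$$v_k\le\zeta_k+U_{k+1}^2-U_k^2+2H,\qquad\zeta_k=E_kU_{k+1}^2-U_{k+1}^2 .$$
Here $|\zeta_k|\le H^2$ and $E_k\zeta_k^2\le4H^2v_k$. Apply (16) with $\lambda=1/(8H^2)$ and rearrange. With probability at least $1-e^{-\ell}$,
$$\sum_{k<\tau}v_k\le16H^2\ell+2H^2+4HL\le22HL.$$

Each $D_{k,x}$ is a martingale. Its increment is $W(s_{k+1})-E_kW(s_{k+1})$ times a predictable factor in $[0,1]$. Apply (16) with $\lambda=1/(4H)$ to each $x$. Outside an event of total probability at most $(SA+1)e^{-\ell}$, every $D_{\tau,x}\le5.5L+4H\ell<10L$, so $\tau=L$. The error in (18) is thus at most $H(SA+2)e^{-\ell}\le\epsilon/2$. □

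**Lemma 8.** *Given any history in the optimistic mode, the expected number of subsequent mistakes is at most $N_0=O(SAH^2\ell^2/\epsilon)$.*

*Proof.* Let $x=(s,a)$ be the pair chosen at belief $b$. We claim that
$$\tilde V(b,s)\le R(x)+\gamma E\,\tilde V(b',s')+\phi(n_x),\qquad\phi(n)=2H\min\Big\{1,\frac{\eta+2}n\Big\}.\tag{19}$$
The bound with $2H$ is trivial. For the other, let $\pi$ be optimal for $\tilde P$ with $\pi(s)=a$, and put $V=\tilde V(b,\cdot)$ and $m=n_x+\eta$. Let $u(z)$ be the expected discounted number of visits to $s$ from $z$ under $\pi$ and $\tilde P$. Then $u(s)=1+\gamma\tilde P_xu$.

The ratio $f(z)=u(z)/u(s)\le1$ is the expected discount at the first visit to $s$. Splitting the return at that visit gives $|V(z)-V(s)|\le2H(1-f(z))$. Since $\tilde P_x(1-f)\le1/u(s)$,
$$\sum_z\tilde P_x(z)\,|V(z)-\tilde P_xV|\le4H/u(s).\tag{20}$$

Observing $z$ adds $(\mathbf 1_z-\tilde P_x)/(m+1)$ to row $x$ of $\tilde P$. The new value $V'$ of $\pi$ satisfies $V'-V=\gamma\xi u$, where $\xi=(\mathbf 1_z-\tilde P_x)V'/(m+1)$. Substituting for $V'$ gives
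$$\big(m+1-\gamma u(z)+\gamma\tilde P_xu\big)\,\xi=V(z)-\tilde P_xV .$$
The factor on the left is at least $m$. Hence
$$\tilde V(b',z)\ge V'(z)\ge V(z)-u(s)|V(z)-\tilde P_xV|/m.$$
Average over $z\sim\hat P_x$, using $\hat P_x\le(m/n_x)\tilde P_x$ and (20). This gives $E\tilde V(b',s')\ge\hat P_xV-4H/n_x$. Since also $\tilde P_xV\le\hat P_xV+2H\eta/n_x$, (19) follows.

Let $\phi_t$ equal $\phi(n_{t,x_t})$ when this exceeds $\epsilon/(4H)$, and zero otherwise. By Lemma 7 and iteration of (19), a mistake at time $t$ implies that $\sum_k\gamma^k\phi_{t+k}$ has conditional expectation greater than $\epsilon/4$. So the expected number of mistakes is at most $(4H/\epsilon)E\sum_t\phi_t$.

A pair contributes to this sum only while $n_x<8H^2(\eta+2)/\epsilon$. Since $\eta=O(\ell)$, a harmonic sum bounds its total contribution by $O(H\ell^2)$. □

We can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $S\ge3$, $A\ge2$, $\gamma\in[1/2,1)$ and $\epsilon\in(0,1]$. Take any rewards in $[0,1]$ and any FDM prior, and put*
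$$\Phi=\Big(\frac{SA\,\bar\alpha}{\kappa(1-\gamma)}\,\ln\frac{8SA}{\epsilon(1-\gamma)}\Big)^C .$$
*For every $\delta\in(0,1)$, the number $N$ of steps at which CGP is more than $\epsilon$ worse than Bayes-optimal satisfies the following.*

*(a) $E\,N\le\Phi\,\epsilon^{-(1-\kappa)}$. In particular, if all prior parameters are at least 1, then*
$$E\,N\le\mathrm{poly}\Big(S,\ A,\ \frac1{1-\gamma},\ \bar\alpha,\ \ln\frac1\epsilon\Big).$$

*(b) With probability at least $1-\delta$, $\ N\le(\Phi/\delta)^{1/\kappa}$.*

*(c) With probability at least $1-\delta$,*
$$N=O\Big(\frac{SA}{\epsilon(1-\gamma)^2}\,\ln^2\frac{8SA}{\epsilon(1-\gamma)}\,\ln\frac2\delta\Big).$$

*Proof.* The optimistic mode is entered only if $J=J_{\max}$. By Lemmas 3 and 8,
$$E\,N\le2L\,EJ+N_0\Pr(J=J_{\max})\le(2L+N_0/J_{\max})\,EJ\lesssim EJ .$$
Lemma 6 gives $EJ\lesssim J_{\max}^{1-\kappa}\lesssim\epsilon^{-(1-\kappa)}$, which proves (a).

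For $1\le j\le J_{\max}$, the event $J<j$ implies $N\le2Lj$. Lemma 6 and Markov's inequality therefore give $\Pr(N>2Lj)\lesssim j^{-\kappa}$. For $j>J_{\max}$, the same bound follows from $EN\lesssim J_{\max}^{1-\kappa}\le j^{1-\kappa}$. Choosing $j$ so that this bound equals $\delta$ proves (b).

For (c), the greedy mode makes at most $2LJ_{\max}=O(SAH^2\ell/\epsilon)$ mistakes. In the optimistic mode, Lemma 8 shows that from any history, another $\lceil2N_0\rceil$ mistakes occur with probability at most $1/2$. Whether a step is a mistake is determined by the history, so we may apply this $\lceil\log_2(1/\delta)\rceil$ times in succession. □

Parts (a) and (b) are the main improvement. Part (c) is a safeguard that does not depend on the prior. It is smaller than the worst-case bound of BOLT and POT by a factor $H^2/\epsilon$, up to logarithms.

Lemmas 3 and 4 do not require $P$ to be drawn from the prior. Fix any $P$ with positive entries and a unique optimal policy, and fix $\delta$. For all sufficiently small $\epsilon$, Markov's inequality gives $J<J_{\max}$ and $N\lesssim X/\delta$ with probability at least $1-\delta$. Thus the polylogarithmic dependence also survives a misleading FDM prior.

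## 4. EXAMPLE

The following example shows that no PAC-MDP guarantee, even a gap-dependent one, can match Theorem 1(a). Take three states, two actions, $\gamma=1/2$ and the uniform prior. The reward is 1 in state 1 and 0 elsewhere. Here CGP makes $\mathrm{polylog}(1/\epsilon)$ expected mistakes.

**Proposition 1.** *In this example, as $\epsilon\to0$, every agent has $\Omega(1/\epsilon)$ expected steps at which its value in the true MDP is below $V^*_P(s_t)-\epsilon$.*

*Proof.* Call the actions $a,a'$. Let $V^\circ$ be the optimal value with $(1,a)$ deleted, and put $F(P)=\frac12(P_{1,a}-P_{1,a'})V^\circ$. If all entries of $P$ are at least $1/4$, any two rows are within total variation $1/4$. Since $\mathrm{sp}(V^\circ)\le2$, this gives $V^\circ(1)-V^\circ(2)\in[3/4,5/4]$.

Let $\mathcal P$ be the set of such kernels with $F(P)\in[-4\epsilon,-3\epsilon]$. It has prior mass $\Omega(\epsilon)$. Indeed, with constant probability all entries outside row $(1,a)$ are at least $0.3$. Given those rows, $F$ is affine in $P_{1,a}$, vanishes at $P_{1,a'}$, and has gradient bounded above and away from zero.

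For $P\in\mathcal P$, obtain $P'$ by moving mass $32\epsilon$ in row $(1,a)$ from state 2 to state 1. Then $F(P')\ge8\epsilon$. In state 1, action $a$ has optimal gap at least $3\epsilon$ under $P$, and $a'$ has optimal gap at least $8\epsilon/H=4\epsilon$ under $P'$. At any history ending in state 1, the agent takes one of the two actions with probability at least $1/2$. It therefore loses more than $\epsilon$ under $P$ or under $P'$.

For $t\ge1$, we have $s_t=1$ with probability at least $1/4$ under $P$. The two laws of the history have relative entropy $O(t\epsilon^2)$. By Pinsker's inequality, they are within total variation $1/8$ for $t\le c/\epsilon^2$, where $c>0$ is a constant. At each such time, the two probabilities of losing more than $\epsilon$ sum to at least $1/8$. Sum over $t$ and integrate over $\mathcal P$. The map $P\mapsto P'$ is a translation and so preserves the uniform measure, which proves the claim. □

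## 5. CONCLUSION

For FDM priors, we reduced the dependence of near-Bayesian sample complexity on the accuracy from $1/\epsilon^2$ to a power of $\ln(1/\epsilon)$. This holds at fixed confidence for every FDM prior, and in expectation when all prior parameters are at least 1. The gain comes from charging mistakes to near-ties of the posterior mean model, which are much rarer than visits to uncertain pairs.

The result has limits. The exponent $C$ and the threshold $K$ are large, so parts (a) and (b) of Theorem 1 overtake part (c) only at high accuracy, and we make no empirical claims. Part (b) is polynomial in $1/\delta$, with a degree that grows as the prior parameters shrink. For $\kappa<1$, our bound in expectation retains the factor $\epsilon^{-(1-\kappa)}$. Future work includes deciding whether efficient agents can avoid that factor, and extending the certificate to priors that couple different pairs.
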